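# Bayesian Inference from One Smoothing Draw in Latent Gaussian State Space Models with Small Smoothing Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based inference for state space models usually rests on Fisher's identity, whose Monte Carlo noise overwhelms the score when the latent process is persistent. Gaussian approximations avoid this noise, but their error accumulates along the series. We show that both problems can be avoided by using the Gaussian approximation as a change of variables. We assume that the latent process is Gaussian and carries all unknown parameters, and that the emissions are log-concave with third log-derivative bounded by the second. We also assume that each linear predictor has posterior mean squared distance at most $\kappa$ from the point of expansion, with $\kappa$ below an absolute constant. One smoothing draw then gives an unbiased score estimate whose variance is at most $C\kappa$ times an explicit information term. The same draw gives the whole parameter posterior, with expected total variation error at most $C\sqrt\kappa$ times an explicit measure of posterior spread, plus a tail term. The constant $C$ is absolute. For the stochastic volatility model with sampling interval $\Delta$, parameters drawn from a prior on a compact set, and $\Delta^{-1}\le T\le\exp(\Delta^{-1/22})$ observations from the model, the error is $O(\Delta^{1/4}(\log T)^{3/4})$ and the draw costs $O(T\log T)$ operations. In this model no smooth data-independent parametrization has a vanishing fraction of missing information.

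## 1 Introduction

State space models (SSMs) with a Gaussian latent process and non-Gaussian emissions are standard tools for returns, counts and durations. Their likelihood is an integral over the latent path, so inference on the parameters requires simulation or approximation of that path. Modern records are often both long and finely sampled. The number of observations $T$ is then large, and the latent process moves very little between observations.

Aicher et al. (2019) address long records with stochastic gradient MCMC. They estimate the score through Fisher's identity, running a particle filter on short buffered subsequences, and they use log-concavity to bound the buffering error. They report that both the buffer and the number of particles must grow as the latent process becomes more persistent. Part of this difficulty lies in Fisher's identity itself. A finely sampled path carries far more information about its innovation variance than the data do, so even an exact smoothing draw gives a very noisy gradient.

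The usual alternative replaces each emission by a Gaussian one. This is accurate over a short stretch of a persistent series. Over a long series the errors add up, the approximation can become nearly singular to the true smoothing distribution, and importance weights degenerate.

In this work we prove that the Gaussian approximation still describes accurately how the smoothing distribution *changes with the parameter*. Our conditions are a bound on the third derivative of the log-concave emissions (Assumption 1) and a small posterior mean squared error $\kappa$ for each single linear predictor (Assumption 2).

First, we bound the variance of a one-draw score estimator (Theorem 1). Second, we show that an explicit affine map carries the smoothing distribution at one parameter close, in total variation, to that at a nearby parameter (Theorem 2). One draw therefore approximates the whole parameter posterior, and the associated exact Gibbs sampler gives nearly independent samples, provided the posterior is concentrated in an explicit metric (Theorem 3). These bounds hold for fixed data, whether or not the model is correct. Their constants do not depend on $T$, on the state dimension or on the latent covariance.

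Third, we verify all the conditions for the finely sampled stochastic volatility model, and produce the draw with a buffered rejection sampler (Theorem 4). For its innovation variance, we show that the ratio of missing to observed information diverges under Fisher's identity and stays bounded away from zero under every smooth data-independent parametrization. For our estimator it tends to zero, outside an event of probability $O(1/T)$ (Theorem 5).

Changes of variables of this type are already used in practice; see Section 2.2. Our contribution is the error analysis. We know of no earlier bounds of this kind for non-Gaussian emissions.

## 2 Background

### 2.1 Latent Gaussian State Space Models

Stack the latent states in $X\in\mathbb R^n$, and let
$$X\mid\theta\sim\mathcal N(K_\theta^{-1}h_\theta,\,K_\theta^{-1}),\qquad p(y\mid x)=\exp\Big(-\sum_{t=1}^T U_t(a_t^\top x)\Big),$$
where $K_\theta$ is positive definite. We call $a_t^\top X$ a *linear predictor*, and write $A$ for the matrix with rows $a_t^\top$. Conditionally independent components of a vector observation are counted separately. In an SSM, $K_\theta$ is block tridiagonal. This matters for computation, but Theorems 1–3 do not need it.

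**Assumption 1.** Each $U_t$ is three times continuously differentiable, does not depend on $\theta$, and satisfies $U_t''>0$ and $|U_t'''|\le U_t''$.

This is the generalized self-concordance of Bach (2010). It holds for stochastic volatility emissions with $y_t\ne0$, for Poisson emissions with the log link, and for binomial emissions with the logit link.

We write $\Pi$ for the posterior of $\theta\in\Theta$, assumed proper. Total variation distance is $d_{TV}$, and $|z|_P^2=z^\top Pz$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Constants $c,C>0$ may change from line to line.

### 2.2 Score Identities and Gaussian Approximations

Let $\partial$ be a directional derivative in $\theta$. For a smooth vector field $V$ of moderate growth, put
$$F_V(x)=\partial\log p(x,y\mid\theta)+V(x)\cdot\nabla_x\log p(x,y\mid\theta)+\operatorname{div}V(x).\tag{1}$$
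Integration by parts gives $\mathbb E[F_V(X)\mid y,\theta]=\partial\log p(y\mid\theta)$. Fisher's identity is the case $V=0$. In general, $F_V$ is the complete-data score after a change of variables $x=x_\theta(u)$ with velocity $V$. We call $\operatorname{Var}(F_V\mid y,\theta)$ the *missing information*.

Excess missing information is a well-known cause of slow MCMC (Roberts and Stramer, 2001). Remedies include non-centering (Papaspiliopoulos et al., 2007) and interweaving (Yu and Meng, 2011). Data-dependent standardizations were proposed by Christensen et al. (2006), Murray and Adams (2010), Kleppe (2019) and Osmundsen et al. (2021). The map in Section 3 is a version of theirs. Estimating a likelihood surface from draws at one parameter goes back to Geyer and Thompson (1992). Moving the draws before weighting them is due to Meng and Schilling (2002) and Jarzynski (2002).

Gaussian approximations of the smoothing distribution were developed by Shephard and Pitt (1997), Durbin and Koopman (1997) and Rue et al. (2009). Error bounds for them require the effective dimension to be small, roughly below the square root of the sample size (Katsevich, 2023; see also Ogden, 2021). Among particle methods, Deligiannidis et al. (2018) and Yıldırım et al. (2018) control the noise in likelihood ratios on long series. They reduce it further by adding particles or annealing steps. Our results give conditions under which it is already small with one draw.

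## 3 Method

### 3.1 A Standardized Score Estimator

Fix a *pivot* $\xi\in\mathbb R^T$, which may depend on the data but is held fixed as $\theta$ varies. Let $W_t=U_t''(\xi_t)$ and $W=\operatorname{diag}(W_t)$. Define the Taylor remainders
$$R_t(\eta)=U_t(\eta)-U_t(\xi_t)-U_t'(\xi_t)(\eta-\xi_t)-\tfrac12W_t(\eta-\xi_t)^2,\qquad R(x)=\sum_tR_t(a_t^\top x).$$
Dropping $R$ gives a linear Gaussian *working model*. Its smoothing precision, covariance and mean are
$$P_\theta=K_\theta+A^\top WA,\qquad G_\theta=P_\theta^{-1},\qquad m_\theta=G_\theta\big(h_\theta+A^\top(W\xi-U'(\xi))\big),$$
where $U'(\xi)$ has entries $U_t'(\xi_t)$. With $L^G(\theta)$ denoting its likelihood,
$$p(x,y\mid\theta)=L^G(\theta)\,\mathcal N(x\mid m_\theta,G_\theta)\,e^{-R(x)}.\tag{2}$$

Write $\dot K=\partial K_\theta$ and $\dot h=\partial h_\theta$, and drop the subscript $\theta$. Our score estimator is $F(X)$, where $X$ is one draw from $p(x\mid y,\theta)$ and
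$$F(x)=\partial\log L^G-V(x)\cdot\nabla R(x),\qquad V(x)=G(\dot h-\dot Km)-\tfrac12G\dot K(x-m).\tag{3}$$
This is (1) for a data-dependent affine field. In an SSM it takes a fixed number of Kalman smoothing passes.

The direction $(\dot K,\dot h)$ may be any symmetric matrix and vector. The corresponding score is the posterior mean minus the prior mean of $\dot h^\top X-\frac12X^\top\dot KX$. Thus (3) can estimate any quadratic smoothing statistic, including the buffered gradient of Aicher et al. (2019) for transition parameters.

### 3.2 The One-Draw Posterior

Fix a pilot value $\theta_0$, and use the subscript $0$ for quantities at $\theta_0$. Put
$$M_\theta=G_0^{1/2}(K_\theta-K_0)G_0^{1/2},\qquad x_\theta(u)=m_\theta+G_0^{1/2}(I+M_\theta)^{-1/2}u.\tag{4}$$
The map $x_\theta$ sends $\mathcal N(0,I)$ to $\mathcal N(m_\theta,G_\theta)$. Let $q_\theta$ be the density of $u=x_\theta^{-1}(X)$ when $X$ follows the exact smoothing distribution at $\theta$. By (2),
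$$p(y\mid\theta)\,q_\theta(u)=L^G(\theta)\,e^{-R(x_\theta(u))}\,\mathcal N(u\mid0,I).\tag{5}$$

> **Algorithm 1: One-Draw Posterior**
>
> 1. Input: data $y$, pilot $\theta_0$, pivot $\xi$.
> 2. Draw $X\sim p(x\mid y,\theta_0)$ once.
> 3. For each required $\theta$, set $X_\theta=m_\theta+(G_\theta P_0)^{1/2}(X-m_0)$ and $\widehat L(\theta)=L^G(\theta)e^{-R(X_\theta)}$.
> 4. Return the distribution $\widehat\Pi$ proportional to the prior times $\widehat L$.

Here $X_\theta=x_\theta(u)$ with $u=x_{\theta_0}^{-1}(X)$. By (5), $\widehat\Pi$ is the conditional law of $\theta$ given $(u,y)$. Alternating this conditional with a fresh draw from $q_\theta$, with $\theta_0$ and $\xi$ fixed, gives an exact Gibbs sampler.

If the spectrum of $G_\theta P_0$ lies in $[1/C,C]$, the binomial series for $(G_\theta P_0/C)^{1/2}$ converges geometrically. Step 3 then needs $O(\log(1/\epsilon))$ smoothing passes for relative accuracy $\epsilon$.

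## 4 Error Analysis

We first bound the variance of (3), then the dependence of $q_\theta$ on $\theta$, and finally the error of Algorithm 1. The data are fixed and arbitrary throughout this section, and all constants are absolute. Proofs are in Appendix A.

Define
$$d_t^2=\mathbb E\big[(a_t^\top X-\xi_t)^2\mid y,\theta_0\big],\qquad\kappa=\max_td_t^2,\qquad p=\sum_tW_td_t^2.\tag{6}$$

**Assumption 2.** $\kappa\le\kappa_0$, where $\kappa_0>0$ is an absolute constant fixed in Appendix A.3.

If the pivot is the posterior mean of $AX$, then $\kappa$ is the largest smoothing variance of a predictor. In that case Lemma A.1 shows that $p$ is comparable to the effective dimension $\operatorname{tr}(A^\top WAG_0)$. If the pivot comes from a second, independent smoothing draw, fact (F2) in Appendix A.1 shows that $\kappa$ and $p$ grow by at most a factor $C\log^2T$, with probability at least $1-1/T$. In Section 5 we use the posterior mode.

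Assumption 2 does not make the smoothing distribution nearly Gaussian. Taking many independent copies of one non-Gaussian posterior leaves $\kappa$ unchanged, while the total variation distance to the working model tends to one.

### 4.1 Variance of the Score Estimator

**Theorem 1 (Missing Information Bound).** *Under Assumptions 1 and 2, for every direction $(\dot K,\dot h)$, the estimator (3) at $\theta_0$ is unbiased for the score, and*
$$\operatorname{Var}(F\mid y,\theta_0)\le C\kappa\Big(|\dot h-\dot Km_0|_{G_0}^2+\big\|G_0^{1/2}\dot KG_0^{1/2}\big\|^2\,p\Big).\tag{7}$$

The first term is the squared speed of the working mean, measured in posterior standard deviations. The second accounts for the change in covariance, and it involves $p$ rather than $n$.

The proof applies the Brascamp–Lieb inequality to the entire path. Differentiating $F$ in $x$ produces only Taylor remainders, and these can be controlled one predictor at a time.

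### 4.2 Stability of the Standardized Path

Define
$$\beta(\theta)=\|M_\theta\|,\qquad\rho(\theta)^2=|m_\theta-m_0|_{P_0}^2+\beta(\theta)^2p.$$

**Theorem 2 (Stability Bound).** *Under Assumptions 1 and 2, whenever $\beta(\theta)\le\frac12$,*
$$d_{TV}(q_\theta,q_{\theta_0})\le C\sqrt\kappa\,\rho(\theta)\big(1+\rho(\theta)\big).\tag{8}$$

The assumptions concern the smoothing distribution at $\theta_0$ only. No smoothness in $\theta$ is required.

### 4.3 Error of the One-Draw Posterior

Let $\varepsilon(\theta)$ be the minimum of $1$ and the right side of (8) when $\beta(\theta)\le\frac12$. Otherwise let $\varepsilon(\theta)=1$.

**Theorem 3 (Posterior Error Bounds).** *Under Assumptions 1 and 2, the following hold.*

*(i) Algorithm 1 satisfies $\mathbb E\,d_{TV}(\widehat\Pi,\Pi)\le2\int\varepsilon\,d\Pi$.*

*(ii) The $\theta$-chain of the Gibbs sampler leaves $\Pi$ invariant. One step from $\theta$ has law within $\varepsilon(\theta)+\int\varepsilon\,d\Pi$ of $\Pi$ in total variation. If $\varepsilon\le\bar\varepsilon$ on $\Theta$, the distance after $k$ steps is at most $(2\bar\varepsilon)^k$.*

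*(iii) Draw $u\sim q_\theta$ and make a Metropolis–Hastings move from $\theta$ to $\theta'$ with $u$ fixed. Its mean acceptance probability is at least $1-\varepsilon(\theta)-\varepsilon(\theta')$ times that of the same move made with the exact marginal likelihood.*

Thus the error is of order $\sqrt\kappa$ when $\rho$ is of order one under the posterior and $\Pi(\beta>\frac12)$ is negligible. These conditions have to be checked for each model.

## 5 The Stochastic Volatility Model

The stochastic volatility model (SVM) is
$$X_t-\mu=\phi(X_{t-1}-\mu)+\mathcal N(0,\sigma^2),\qquad Y_t\mid X_t\sim\mathcal N(0,e^{X_t}),$$
started in stationarity. The scale $\tau$ of Aicher et al. (2019) enters through $\mu=\log\tau^2$. For a sampling interval $\Delta$, set
$$\sigma^2=\alpha\Delta,\qquad\phi=(1-\alpha\Delta/v)^{1/2},$$
so that $v$ is the stationary variance. The parameter $\theta=(\mu,v,\alpha)$ lies in a compact box $\Theta\subset\mathbb R\times(0,\infty)^2$. In this section constants depend only on $\Theta$, the interval $\Delta$ is below such a constant, and
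$$\Delta^{-1}\le T\le\exp(\Delta^{-1/22}).\tag{9}$$

### 5.1 Buffered Sampling and Posterior Error

The pilot $\theta_0$ is the moment estimator of Appendix B.3. The pivot $\xi$ is the mode of $p(x\mid y,\theta_0)$, so that $m_0=\xi$. For sufficiently large constants $C_0,C_1,C_2$, chosen in that order, set
$$\Lambda=C_0\log T,\quad g=\sqrt{\Lambda\Delta},\quad\ell=\big\lceil C_1\sqrt{\Lambda/\Delta}\big\rceil,\quad b=C_2\sqrt g\log T,\quad B=3\ell\lceil3\log_2T\rceil+1.$$

> **Algorithm 2: Buffered Rejection Sampler**
>
> For $j=0,B,2B,\dots$ with $j<T$:
>
> 1. If $j>0$ and $|x_j-\xi_j|>b/2$, stop and return $\xi$.
> 2. Set $\mathcal S^*=\{j+1,\dots,\min(j+2B,T)\}$. Propose $x_{\mathcal S^*}$ from $\mathcal N(\xi,G_0)$, conditionally on $x_j$ if $j>0$.
> 3. Reject if $|x_t-\xi_t|>b$ for some $t\in\mathcal S^*$. Otherwise accept with probability $\exp(-1-\sum_{t\in\mathcal S^*}R_t(x_t))$.
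> 4. Repeat steps 2 and 3 until acceptance. Keep the coordinates up to $j+B$ and discard the buffer.

**Theorem 4 (Posterior Error for the SVM).** *Assume (9). Draw $\theta$ from any prior on $\Theta$ and $Y_{1:T}$ from the SVM. Run Algorithm 1 with that prior, using Algorithm 2 for the draw. Then*
$$\mathbb E\,d_{TV}(\widehat\Pi,\Pi)\le C\Delta^{1/4}(\log T)^{3/4}.$$
*The event $\mathcal G=\{\max_t|\log Y_t^2|\le\Lambda\}$ has probability at least $1-C/T$. On this event, Algorithm 2 takes $O(T)$ arithmetic operations and scalar random draws in expectation.*

The error bound treats deterministic quantities as exact. On $\mathcal G$, the pilot, the mode and each value of $\log\widehat L$ can be computed to accuracy $T^{-k}$, for fixed $k$, in $O(T\log T)$ operations. For comparison, the rejection sampler of Chan (2026) draws the path exactly, using a grid of order $\sqrt T$ points.

### 5.2 Comparison of Score Estimators

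Fix $\theta\in\Theta$ and draw the data from the model. Differentiate with respect to $\log\sigma^2$, holding $\mu$ and $\phi$ fixed. Let $\mathcal I$ be the Fisher information of $Y_{1:T}$ in this direction.

**Theorem 5 (Missing Information for the SVM).** *Under (9), we have $cT\sqrt\Delta\le\mathcal I\le CT\sqrt\Delta$, and the following hold.*

*(i) For the centered field $V=0$ and the non-centered field $V=(x-\mu\mathbf 1)/2$, we have $cT\le\mathbb E\operatorname{Var}(F_V\mid Y)\le CT$.*

*(ii) Let $V$ be any $C^1$ field that does not depend on the data and that grows at most polynomially, together with its derivative. Then $\mathbb E\operatorname{Var}(F_V\mid Y)\ge cT\sqrt\Delta$.*

*(iii) The estimator (3), with the mode as pivot, satisfies $\mathbb E[\operatorname{Var}(F\mid Y)\mathbf 1_{\mathcal G}]\le CT\Delta\log T$.*

The order of $\mathcal I$ is the one familiar from diffusions observed with noise (Gloter and Jacod, 2001). Table 1 summarizes the comparison.

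**Table 1.** Ratio of missing to observed information for $\log\sigma^2$.

| Score estimator | Ratio |
|---|---|
| Fisher's identity | of order $\Delta^{-1/2}$ |
| Non-centered | of order $\Delta^{-1/2}$ |
| Any data-independent field as in (ii) | at least $c$ |
| Standardized estimator (3), on $\mathcal G$ | $O(\Delta^{1/2}\log T)$ |

## 6 Discussion

Persistence weakens forgetting bounds and makes Fisher's identity noisy. It also lets many observations inform each state, which makes $\kappa$ small. We have shown that this can be exploited on series far too long for the Gaussian approximation to be trusted as a distribution.

The general theorems take a smoothing draw as given. We have bounded the cost of that draw, and the posterior size of $\rho$, only for the SVM. The constants have not been evaluated numerically, and the range (9) has not been optimized. Unknown dispersion parameters in the emissions, nonlinear dynamics, and emissions that are not log-concave remain open.

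# Appendix

Appendix A proves Theorems 1–3. Appendix B proves the results for the SVM.

## A Error Analysis Proofs

### A.1 Log-Concave Tools

We use two published results.

**(F1)** (Brascamp and Lieb, 1976.) Suppose a density on an open convex set has positive definite negative log-Hessian $\mathcal H$. Then $\operatorname{Var}f\le\mathbb E\,\Gamma(f)$ for smooth square-integrable $f$, where $\Gamma(f)=\nabla f^\top\mathcal H^{-1}\nabla f$.

**(F2)** (Borell, 1974; Carbery and Wright, 2001.) If $f$ is a polynomial of degree $k\le2$ in a log-concave random vector, then $\|f\|_q\le(Cq)^k\|f\|_2$ for $q\ge2$. In particular, affine functions have exponential tails on the scale $\|f\|_2$.

For centered $f$, applying (F1) to $f$ and $f^2$ gives $\|f\|_4^4\le\|\Gamma(f)\|_2^2+4\|f\|_4^2\|\Gamma(f)\|_2$. Hence
$$\|f-\mathbb Ef\|_4^2\le5\|\Gamma(f)\|_2.\tag{A.1}$$

Each $U_t$ is bounded below by an affine function, and its derivatives grow at most exponentially. The smoothing distribution therefore has Gaussian tails. This justifies the integrations by parts and the differentiations under the integral below.

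Fix a prior $(K,h)$ and define $d_t,\kappa,p$ by (6) for that prior. Expectations are under its smoothing distribution, which is log-concave. Put
$$u=P^{1/2}(X-m),\qquad\Phi=W^{1/2}AG^{1/2},\qquad\delta_t=a_t^\top X-\xi_t,$$
$$r_t=W_t^{-1/2}R_t'(a_t^\top X),\qquad\Omega_t=U_t''(a_t^\top X)/W_t,\qquad\Omega=\operatorname{diag}(\Omega_t).$$
Then $I-\Phi^\top\Phi=G^{1/2}KG^{1/2}\succ0$, so $\|\Phi\|\le1$. Also $\nabla_uR=\Phi^\top r$ and $\partial r/\partial u=(\Omega-I)\Phi$. The density of $u$ is proportional to $\exp(-|u|^2/2-R)$, and its negative log-Hessian is
$$\mathcal H=(I-\Phi^\top\Phi)+\Phi^\top\Omega\Phi.$$
For $\gamma\in\mathbb R^T$ and $z\in\mathbb R^n$,
$$|\Phi^\top\gamma|_{\mathcal H^{-1}}^2\le\sum_t\frac{\gamma_t^2}{\Omega_t},\qquad|z|_{\mathcal H^{-1}}^2\le|z|^2+\sum_t\frac{(\Phi z)_t^2}{\Omega_t}.\tag{A.2}$$
Both follow by pairing with a vector $z'$ and using Cauchy–Schwarz. For the second, write $z\cdot z'=z^\top(I-\Phi^\top\Phi)z'+\Phi z\cdot\Phi z'$.

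**Lemma A.1.** *There is an absolute $\kappa_*\in(0,1)$ such that $\kappa\le\kappa_*$ implies*
$$\|(\Omega_t-1)^2/\Omega_t\|_2\le C\kappa,\qquad\|\Omega_t^{\pm1}\|_2\le2,\qquad|\mathbb Eu|^2\le\mathbb E|r|^2\le C\kappa p,$$
$$\tfrac12I\preceq\operatorname{Cov}(u)\preceq3I,\qquad\|\Phi\|_F^2\le2p.$$

*Proof.* By (F2), $\|\delta_t\|_q\le Cqd_t$. Expanding the exponential gives $\mathbb Ee^{8|\delta_t|}\le2$ when $\kappa_*$ is small. Assumption 1 gives $|\log\Omega_t|\le|\delta_t|$, and therefore
$$(\Omega_t-1)^2/\Omega_t\le\delta_t^2e^{2|\delta_t|},\qquad r_t^2\le W_t\delta_t^4e^{2|\delta_t|}.$$
Hölder's inequality yields the bounds on $\Omega_t$, as well as $\mathbb Er_t^2\le CW_td_t^4\le C\kappa W_td_t^2$. Integration by parts gives $\mathbb Eu=-\Phi^\top\mathbb Er$.

The upper covariance bound follows from (F1) and (A.2), applied to linear functions. For the lower bound, let $s=u+\Phi^\top r$. Integration by parts gives $\operatorname{Cov}(u,s)=I$ and $\operatorname{Cov}(s)=\mathbb E\mathcal H\preceq2I$. Cauchy–Schwarz then gives $\operatorname{Cov}(u)\succeq I/2$. In particular $a_t^\top Ga_t\le2d_t^2$, so $\|\Phi\|_F^2=\sum_tW_ta_t^\top Ga_t\le2p$. ∎

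### A.2 Proof of Theorem 1

We prove the theorem for any prior with $\kappa\le\kappa_*$.

*Unbiasedness.* Consider the path $(K_s,h_s)=(K+s\dot K,h+s\dot h)$, and let $M=G^{1/2}\dot KG^{1/2}$. The maps (4) along this path are $x_s(u)=m_s+G^{1/2}(I+sM)^{-1/2}u$. Differentiating gives
$$\partial_sx_s=G_s(\dot h-\dot Km_s)-\tfrac12G_s\dot K(x_s-m_s),$$
which is the field in (3) at $s$. Differentiating the logarithm of (5) now gives
$$\partial_s\log q_s(u)=F_s(x_s(u))-\partial_s\log p(y\mid s).\tag{A.3}$$
The left side has mean zero under $q_s$, so $F_s$ is unbiased.

*Variance.* Let $w=G^{1/2}(\dot h-\dot Km)$ and $\beta=\|M\|$. Put $z=\Phi(w-\frac12Mu)$ and $\Psi=\Phi M\Phi^\top$. Up to a constant, $-F=r\cdot z$, whose gradient in $u$ is
$$\Phi^\top(\Omega-I)z-\tfrac12M\Phi^\top r.$$
By (F1) and (A.2),
$$\operatorname{Var}F\le2\underbrace{\sum_t\mathbb E\frac{(\Omega_t-1)^2z_t^2}{\Omega_t}}_{\text{(I)}}+\frac12\underbrace{\mathbb E|M\Phi^\top r|^2}_{\text{(II)}}+\frac12\underbrace{\sum_t\mathbb E\frac{(\Psi r)_t^2}{\Omega_t}}_{\text{(III)}}.$$
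We bound each term using Lemma A.1.

(I) Each $z_t$ is affine in $u$, so $\|z_t\|_4^2\le C\,\mathbb Ez_t^2$ by (F2). Cauchy–Schwarz gives $\text{(I)}\le C\kappa\,\mathbb E|z|^2$. Moreover,
$$\mathbb E|z|^2\le2|w|^2+\tfrac12\beta^2|\mathbb Eu|^2+\tfrac32\|\Phi M\|_F^2\le2|w|^2+C\beta^2p.$$

(II) This is at most $\beta^2\mathbb E|r|^2\le C\kappa\beta^2p$.

(III) The first inequality in (A.2) gives $\Gamma((\Psi r)_t)\le\sum_j\Psi_{tj}^2(\Omega_j-1)^2/\Omega_j$. By (A.1),
$$\|(\Psi r)_t\|_4^2\le2(\Psi\,\mathbb Er)_t^2+C\kappa\sum_j\Psi_{tj}^2.$$
Since $\|\Psi\|\le\beta$ and $\|\Psi\|_F^2\le2\beta^2p$, Cauchy–Schwarz and summation over $t$ give $\text{(III)}\le C\kappa\beta^2p$.

Adding the three bounds proves (7). ∎

### A.3 Proof of Theorem 2

Use the path of Appendix A.2 with $\dot K=K_\theta-K_0$, $\dot h=h_\theta-h_0$ and $s\in[0,1]$. Let $\kappa(s)$ and $p(s)$ be the quantities (6) at $s$, with the pivot unchanged. They are continuous in $s$. Let $w_s$ and $\beta_s$ be the quantities in Appendix A.2 at $s$. Write $\beta=\beta(\theta)$ and $\rho=\rho(\theta)$.

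Since $\beta\le\frac12$, we have $\frac12P_0\preceq P_s\preceq\frac32P_0$, and so $\beta_s\le2\beta$. Also
$$m_s-m_0=sG_sP_1(m_1-m_0),\qquad\partial_sm_s=G_sP_0G_sP_1(m_1-m_0).$$
Hence $|w_s|=|\partial_sm_s|_{P_s}\le C\rho$.

Let $[0,s_*]$ be the largest initial subinterval of $[0,1]$ on which $\kappa(s)\le\kappa_*$. Put $D(s)=|\mathbb E_sX-\mathbb E_0X|_{P_0}$. On this interval, Lemma A.1 gives
$$\operatorname{Var}_s(a_t^\top X)\le6a_t^\top G_0a_t\le12d_t^2.$$
The shifts $e_t=a_t^\top(\mathbb E_sX-\mathbb E_0X)$ satisfy $e_t^2\le2\kappa D^2$ and $\sum_tW_te_t^2\le D^2$. Therefore
$$\kappa(s)\le C\kappa(1+D^2),\qquad p(s)\le C(p+D^2).\tag{A.4}$$

By (A.3),
$$\partial_s\mathbb E_sX=\mathbb E_sV_s(X)+\operatorname{Cov}_s(X,F_s).$$
By Lemma A.1, the $P_s$-norm of the first term is at most $|w_s|+C\beta_s\sqrt{p(s)}$. The $P_s$-norm of the second is at most $(3\operatorname{Var}_sF_s)^{1/2}$. Theorem 1 and (A.4) bound both by $C(\rho+\beta D)$. Grönwall's inequality gives $D\le C\rho$. Thus, on $[0,s_*]$ and for an absolute $C'\ge1$,
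$$\kappa(s)\le C'\kappa(1+\rho^2),\qquad\operatorname{Var}_sF_s\le C\kappa(1+\rho^2)\rho^2.$$

Set $\kappa_0=\kappa_*/(2C')$. If $C'\kappa\rho^2\ge\kappa_*/2$, then (8) is trivial for large $C$. Otherwise $\kappa(s_*)<\kappa_*$, so $s_*=1$ by continuity. In that case (A.3) gives
$$d_{TV}(q_1,q_0)\le\frac12\int_0^1\!\!\int|\partial_sq_s|\,du\,ds\le\frac12\int_0^1(\operatorname{Var}_sF_s)^{1/2}ds\le C\sqrt\kappa\,\rho(1+\rho).\qquad∎$$

### A.4 Proof of Theorem 3

(i) Let $f(\theta)=q_\theta(u)/q_{\theta_0}(u)$, where $u\sim q_{\theta_0}$. By (5), $\widehat\Pi$ has density $f/\int f\,d\Pi$ with respect to $\Pi$. Hence
$$d_{TV}(\widehat\Pi,\Pi)\le\tfrac12\Big|1-\int f\,d\Pi\Big|+\tfrac12\int|f-1|\,d\Pi\le\int|f-1|\,d\Pi.$$
Now use $\mathbb E|f(\theta)-1|=2d_{TV}(q_\theta,q_{\theta_0})$.

(ii) Invariance holds for any two-block Gibbs sampler. One step from $\theta$ draws $u\sim q_\theta$ and then applies a kernel that does not depend on $\theta$. The laws of one step from $\theta$ and from $\theta'$ are therefore within $\varepsilon(\theta)+\varepsilon(\theta')$. Averaging over $\theta'\sim\Pi$ gives the first bound. Submultiplicativity of the Dobrushin coefficient gives the second.

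(iii) If $a$ is the acceptance ratio under the exact marginal likelihood, the ratio at fixed $u$ is $af$, with $f=q_{\theta'}(u)/q_\theta(u)$. We have $\min(1,af)\ge\min(1,a)\min(1,f)$, and $\mathbb E\min(1,f)=1-d_{TV}(q_\theta,q_{\theta'})$. ∎

## B Proofs for the Stochastic Volatility Model

Here $A=I$ and $U_t(x)=x/2+y_t^2e^{-x}/2$ up to a constant. Thus $U_t''=\frac12-U_t'$. Let $\mathsf L$ be the path Laplacian, so that $x^\top\mathsf Lx=\sum_t(x_{t+1}-x_t)^2$. With $\mathbf e_t$ the coordinate vectors,
$$K=k_1\mathsf L+k_2I+k_3(\mathbf e_1\mathbf e_1^\top+\mathbf e_T\mathbf e_T^\top),\qquad h=\mu K\mathbf 1,$$
$$k_1=\frac{\phi}{\alpha\Delta},\qquad k_2=\frac{\alpha\Delta}{v^2(1+\phi)^2},\qquad k_3=\frac{\phi}{v(1+\phi)}.$$
These coefficients have orders $\Delta^{-1}$, $\Delta$ and $1$. In particular, $K_\theta\preceq CK_{\theta'}$ for all $\theta,\theta'\in\Theta$.

The matrix $K$ has nonpositive off-diagonal entries and positive row sums. It therefore satisfies a *maximum principle*: if $x$ has a positive maximum at $t$, then $(Kx)_t>0$. The same holds for $P$.

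By (9), $\Lambda^{21}\Delta\to0$ uniformly as $\Delta\to0$. We use this without further comment. The variable $\log Y_t^2$ is the sum of a Gaussian and a $\log\chi_1^2$ variable, so it has exponential tails. For large $C_0$, this gives $\Pr(\mathcal G)\ge1-C/T$, and also $|\mu|\le\Lambda$ on $\Theta$.

### B.1 Bounds on the Smoothing Distribution

Let $I_t=\{j\in\{1,\dots,T\}:|j-t|<\ell\}$.

**Lemma B.1.** *On $\mathcal G$, for every $\theta\in\Theta$, taking the mode $\xi$ at $\theta$ as pivot:*

*(a) $|\xi_t|\le\Lambda$ for all $t$.*

*(b) $\sum_{j\in I_t}W_j\ge\ell/8$, and the sum of $W_j$ over any interval of length $k$ is at most $C(k+\ell)$.*

*(c) $G_{tt}\le Cg$ and $\|G\|\le C\Lambda$.*

*(d) $\kappa\le Cg$ and $p\le CgT$.*

*Proof.* (a) The mode solves $K(\xi-\mu\mathbf 1)+U'(\xi)=0$. At a positive maximum of $\xi-\mu\mathbf 1$ we get $U_t'(\xi_t)<0$, which means $\xi_t<\log y_t^2$. Negative minima are treated in the same way.

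(b) The mode equation says that $W_j=\frac12+(K(\xi-\mu\mathbf 1))_j$. Test it against $\chi_j=(1-|j-t|/\ell)_+$. This vector satisfies $\ell/2\le\sum_j\chi_j\le\ell$ and $\sum_j|(\mathsf L\chi)_j|\le4/\ell$. For large $C_1$,
$$\Big|\sum_j\chi_j(W_j-\tfrac12)\Big|\le2\Lambda(4k_1/\ell+k_2\ell+2k_3)\le\ell/8.$$
Thus $\ell/8\le\sum_j\chi_jW_j\le\ell$ for every $t$, which gives both claims.

(c) For $j\in I_t$ we have $x_t^2\le2x_j^2+2\ell\sum(x_{i+1}-x_i)^2$, where the sum is over edges in $I_t$. Averaging over $j$ with weights $W_j$ gives
$$x_t^2\le C(\ell^{-1}+\ell\Delta)\Big[\sum_{j\in I_t}W_jx_j^2+k_1\sum(x_{i+1}-x_i)^2\Big].$$
The bracket is at most $|x|_P^2$, so $G_{tt}\le Cg$. Summing over $t$ gives $\|G\|\le Cg\ell\le C\Lambda$.

(d) Let $\bar x$ be the smoothing mean. Applying (F1) to exponential tilts of the smoothing distribution gives $\mathbb Ee^{\lambda(X_t-\bar x_t)}\le e^{\lambda^2v/2}$. Hence $\zeta_t=\log\mathbb Ee^{-(X_t-\bar x_t)}$ lies in $[0,v/2]$.

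We have $\mathbb EU_t'(X_t)=U_t'(\bar x_t-\zeta_t)$, and integration by parts gives
$$K(\bar x-\mu\mathbf 1)+\mathbb EU'(X)=0.\tag{B.1}$$
Therefore $K(\bar x-\xi)=U'(\xi)-U'(\bar x-\zeta)$. Each $U_t'$ is increasing, so the maximum principle yields $0\le\bar x_t-\xi_t\le\max_j\zeta_j$.

It follows that $\mathbb E\Omega_t^{-1}=\mathbb Ee^{X_t-\xi_t}\le e^v$. Now (F1) and (A.2), neither of which needs small $\kappa$, give $\operatorname{Cov}(X)\preceq(1+e^v)G$. Thus $\operatorname{Var}X_t\le Cg$. By (F2),
$$\zeta_t\le\mathbb E\big[(X_t-\bar x_t)^2e^{|X_t-\bar x_t|}\big]\le Cg.$$
This proves $\kappa\le Cg$. The bound on $p$ follows from (b). ∎

The argument for (c), with $W_j\equiv\frac12$ and windows of half-width $\lceil\Delta^{-1/2}\rceil$, also gives
$$\big[(K+\tfrac12I)^{-1}\big]_{tt}\le C\sqrt\Delta.\tag{B.2}$$

*Computing the mode.* Start Newton's method at $x=-\Lambda\mathbf 1$. With $D=\operatorname{diag}(U_t''(x_t))$, one step maps the error $\delta=\xi-x\ge0$ to $(K+D)^{-1}D(\delta-1+e^{-\delta})$. The matrix $(K+D)^{-1}D$ is nonnegative with row sums at most one. The largest error therefore falls by a constant amount while it exceeds one, and quadratically afterwards. Accuracy $T^{-k}$ takes $O(\log T)$ tridiagonal solves.

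### B.2 The Buffered Rejection Sampler

**Lemma B.2.** *On $\mathcal G$, Algorithm 2 has expected cost $O(T)$, and the law of its output is within $C/T$ of $p(x\mid y,\theta_0)$ in total variation.*

The forgetting step below is a scalar curvature recursion of the kind used by Douc et al. (2009). See also Whiteley (2017) and Aicher et al. (2019).

*Proof.* Call $\{x:|x_t-\xi_t|\le b\text{ for all }t\}$ the *band*. By (F2) and Lemma B.1(d), for large $C_2$ the smoothing probability that some $|X_t-\xi_t|$ exceeds $b/2$ is at most $1/T$. Let $\pi_b$ be the smoothing distribution conditioned on the band.

*Cost.* Within the band, Lemma B.1(b) gives
$$\sum_{t\in\mathcal S^*}|R_t|\le b^3\sum_{t\in\mathcal S^*}W_t\le Cb^3B\le C\Lambda^{21/4}\Delta^{1/4}\le1.$$
The probability in step 3 therefore lies in $[e^{-2},1]$. By the maximum principle for $P$, the conditional mean of the proposal is within $b/2$ of $\xi$. Its coordinate variances are at most $G_{tt}\le Cg$. The proposal thus stays in the band with probability at least $\frac12$, and each block needs $O(1)$ proposals on average. The Gaussian transition densities are computed once, in $O(T)$ operations.

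*Accuracy.* Ignore step 1 for now. If $j+2B\ge T$, the block has its exact conditional law under $\pi_b$. Otherwise, the accepted proposal and $\pi_b$ have the same conditional law on the interior of the window, given $x_j$ and $x_{j+2B}$. We bound the effect of $x_{j+2B}$ on the retained block.

Given $x_j$ and $x_{t+1}$, the variable $x_t$ has density proportional to $\exp(-H_t(x_t)+k_1x_tx_{t+1})$ on its band interval, for a function $H_t$ obtained by integrating out the earlier states. We have $H_{j+1}''\ge k_1$. For $j+2\le t<j+2B$,
$$H_t''=K_{tt}+U_t''-k_1^2\operatorname{Var}(x_{t-1}\mid x_t,x_j)\ge2k_1+\tfrac12W_t-\frac{k_1^2}{\inf H_{t-1}''},$$
by (F1). Define
$$f_{j+1}=f_{j+2}=1,\qquad k_1(f_{t+1}-2f_t+f_{t-1})=\tfrac12W_tf_t.$$
Induction gives $H_t''\ge k_1f_{t+1}/f_t$. The backward kernel is stochastically increasing in $x_{t+1}$, and the derivative of its mean is $k_1$ times its variance. Under the monotone coupling it therefore contracts expected distance by a factor at most $f_t/f_{t+1}$.

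The sequence $f$ is nondecreasing and convex. By Lemma B.1(b), its increment after $2\ell$ steps from $t$ is at least $\ell f_t/(16k_1)$. For large $C_1$, this gives
$$f_{t+3\ell}\ge\big(1+\ell^2/(16k_1)\big)f_t\ge2f_t.$$
Hence $f_{j+B+1}/f_{j+2B}\le T^{-3}$.

The retained block depends on $x_{j+B+1}$ only through the tilt $\exp(k_1x_{j+B}x_{j+B+1})$. Its law is therefore Lipschitz in that variable, in total variation, with constant at most $k_1b\le CT$. Each block contributes an error at most $C/T^2$, so the total error relative to $\pi_b$ is at most $C/T$. Conditioning on the band and restoring step 1 each add at most $C/T$. ∎

### B.3 The Pilot Estimator

Let $z_t=\log Y_t^2-\mathbb E\log\chi_1^2$. Then $z_t=X_t+\epsilon_t$, where the $\epsilon_t$ are independent, centered and log-concave, with variance $c_\epsilon=\pi^2/2$. Define $\mu_0$ and $v_0$ by projecting the sample mean $\bar z$ and $T^{-1}\sum_t(z_t-\bar z)^2-c_\epsilon$ onto their ranges in $\Theta$.

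Let $k=\lceil\Delta^{-1/2}\rceil$, and form $n'=\lfloor T/(2k)\rfloor$ disjoint blocks of length $2k$. Let $(\mathcal Dz)_i$ be the difference between the averages of $z$ over the two halves of block $i$. Put
$$\widehat f=|\mathcal Dz|^2/n'-2c_\epsilon/k,\qquad f(v,\alpha)=\operatorname{Var}(\mathcal DX)_1,$$
so that $\mathbb E\widehat f=f(v,\alpha)$. Let $\alpha_0$ minimize $|\widehat f-f(v_0,\cdot)|$ over the range of $\alpha$.

**Lemma B.3.** *Under any true $\theta\in\Theta$, the variable*
$$Z_1=(T\sqrt\Delta)^{1/2}|\alpha_0-\alpha|+(T\Delta)^{1/2}|\theta_0-\theta|$$
*satisfies $\mathbb EZ_1^4\le C$.*

*Proof.* Let $\Sigma=K^{-1}$. Then $\|\Sigma\|\le C/\Delta$ and $\|\Sigma\|_F^2\le CT/\Delta$. The unprojected estimators of $\mu$ and $v$ therefore have mean squared error at most $C/(T\Delta)$.

Next, $|\mathcal Dx|^2\le k\,x^\top\mathsf Lx\le C\sqrt\Delta\,|x|_K^2$, and $\mathcal D\mathcal D^\top=2I/k$. Thus $\operatorname{Cov}(\mathcal Dz)\preceq C\sqrt\Delta\,I$. The vector $\mathcal Dz$ is a linear image of independent centered variables with bounded kurtosis, so $\operatorname{Var}\widehat f\le C\Delta/n'$.

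Let $c_t$ be the weights in the first row of $\mathcal D$. They satisfy $\sum_tc_t=0$ and $\sum_t|c_t|=2$. Hence
$$f=-\sum_{t,t'}c_tc_{t'}\gamma(|t-t'|),\qquad\gamma(j)=v\big(1-(1-\alpha\Delta/v)^{j/2}\big).$$
For $j\le2k$, we have $\partial_\alpha\gamma=\frac12j\Delta+O(\Delta)$ and $\partial_v\gamma=O(\Delta)$. Also $-\sum c_tc_{t'}|t-t'|=2\sum_t(c_1+\dots+c_t)^2$ is of order $k$. It follows that $\partial_\alpha f\ge c\sqrt\Delta$ and $|\partial_vf|\le C\Delta$. In particular $\alpha_0$ can be found by bisection, and
$$|\alpha_0-\alpha|\le C\Delta^{-1/2}|\widehat f-f(v,\alpha)|+C\sqrt\Delta\,|v_0-v|.$$
This bounds $\mathbb EZ_1^2$. All the unprojected errors are polynomials of degree at most two in the log-concave vector $z$, so (F2) gives the fourth moment. ∎

### B.4 Energy of the Mode

Write $\xi^{\theta'}$ for the mode at $\theta'=(\mu',v',\alpha')$. Under the true parameter $\theta$, put $\psi_t=-U_t'(X_t)$. The $\psi_t$ are independent copies of $(\chi_1^2-1)/2$. They have variance $\frac12$ and are independent of $X$.

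**Lemma B.4.** *Under any true $\theta\in\Theta$, there is a variable $Z_2$ with $\mathbb EZ_2^4\le C$ such that, on $\mathcal G$,*
$$\sup_{\theta'\in\Theta}|\xi^{\theta'}-\mu'\mathbf 1|_{K_{\theta'}}^2\le T\sqrt\Delta\,Z_2^2.$$

*Proof.* Write $K=K_\theta$, and let $\bar x$ be the smoothing mean at $\theta$. By (B.1),
$$K^{1/2}(\bar x-\mu\mathbf 1)=\mathbb E\Big[K^{1/2}(K+\tfrac12I)^{-1}\big(\tfrac12(X-\mu\mathbf 1)+\psi\big)\,\Big|\,Y\Big].$$
The vector inside the expectation has mean squared norm $\frac12\operatorname{tr}(K+\frac12I)^{-1}\le CT\sqrt\Delta$, by (B.2). It is a linear image of independent centered variables with bounded kurtosis. Jensen's inequality therefore gives $\mathbb E|\bar x-\mu\mathbf 1|_K^4\le C(T\sqrt\Delta)^2$.

On $\mathcal G$, Lemmas A.1 and B.1 give
$$|\xi^\theta-\bar x|_K^2\le C\kappa p\le C\Lambda\Delta T\le CT\sqrt\Delta.$$
For another parameter $\theta'$, monotonicity of $U'$ and the two mode equations give
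$$(\xi^{\theta'}-\xi^\theta)^\top\big[K_{\theta'}(\xi^{\theta'}-\mu'\mathbf 1)-K(\xi^\theta-\mu\mathbf 1)\big]\le0.$$
The two precisions are comparable, so $|\xi^{\theta'}-\xi^\theta|_K\le C(|\xi^\theta-\mu\mathbf 1|_K+|\mathbf 1|_K)$. Finally, $|\mathbf 1|_K^2\le CT\Delta$. We may thus take $Z_2^2=C\big(1+|\bar x-\mu\mathbf 1|_K^2/(T\sqrt\Delta)\big)$. ∎

### B.5 Proof of Theorem 4

On $\mathcal G$, Lemma B.1 verifies Assumption 2 at the pilot. Given $Y$, the true parameter $\theta$ has law $\Pi$. Theorem 3(i) and Lemma B.2 therefore give
$$\mathbb E\,d_{TV}(\widehat\Pi,\Pi)\le2\,\mathbb E[\varepsilon(\theta)\mathbf 1_{\mathcal G}]+C/T.\tag{B.3}$$
It remains to bound $\beta(\theta)$ and $\rho(\theta)$ on $\mathcal G$.

Let $k_i^0$ be the coefficients at the pilot. The formulas for the $k_i$ give
$$\frac{|k_1-k_1^0|}{k_1^0}\le\frac{CZ_1}{(T\sqrt\Delta)^{1/2}},\qquad|k_2-k_2^0|\le C\Delta|\theta-\theta_0|,\qquad|k_3-k_3^0|\le C|\theta-\theta_0|.$$
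Using $k_1^0\mathsf L\preceq P_0$ and Lemma B.1(c),
$$\beta(\theta)\le\frac{|k_1-k_1^0|}{k_1^0}+C(\Delta\Lambda+g)|\theta-\theta_0|\le\frac{CZ_1}{(T\sqrt\Delta)^{1/2}}.$$
Hence $\beta^2p\le CZ_1^2\sqrt\Lambda$, and $\Pr(\beta>\frac12,\ \mathcal G)\le C\sqrt\Delta$.

Since $m_0=\xi$, we have $m_\theta-m_0=G_\theta e$, where
$$e=-(K_\theta-K_0)(\xi-\mu_0\mathbf 1)+(\mu-\mu_0)K_\theta\mathbf 1.$$
The matrices $P_\theta$ and $P_0$ are comparable, so $|m_\theta-m_0|_{P_0}^2\le C|e|_{G_0}^2$. By Lemma B.4, the Laplacian part of $e$ has squared $G_0$-norm at most
$$\Big(\frac{k_1-k_1^0}{k_1^0}\Big)^2|\xi-\mu_0\mathbf 1|_{K_0}^2\le CZ_1^2Z_2^2.$$
The rest of $e$ has entries at most $C\Lambda\Delta|\theta-\theta_0|$ in the interior and $C\Lambda|\theta-\theta_0|$ at the two ends. By Lemma B.1(c), its squared $G_0$-norm is at most
$$C\Lambda^2|\theta-\theta_0|^2(\Lambda T\Delta^2+g)\le CZ_1^2.$$

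Thus $\rho^2\le CZ_1^2(Z_2^2+\sqrt\Lambda)$, and $\mathbb E[\rho^2\mathbf 1_{\mathcal G}]\le C\sqrt\Lambda$. Since $\sqrt\kappa\le C(\Lambda\Delta)^{1/4}$, the right side of (B.3) is at most $C\Delta^{1/4}\Lambda^{3/4}$. The cost statement is Lemma B.2. ∎

### B.6 Proof of Theorem 5

Let $\Sigma=K^{-1}$, so that $\partial\Sigma=\Sigma$. Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of $\Sigma/2$, and put
$$\bar\Sigma=\Sigma+2I,\qquad Q=\bar\Sigma^{-1}\Sigma\bar\Sigma^{-1},\qquad\mathcal I_G=\frac12\sum_i\frac{\lambda_i^2}{(1+\lambda_i)^2}.$$
The eigenvalues of $\mathsf L$ are $4\sin^2(\pi i/2T)$ for $0\le i<T$, and the boundary term in $K$ has rank two. By interlacing, at least $cT\sqrt\Delta$ of the $\lambda_i$ lie in $[\frac12,2]$. Together with (B.2), this gives $cT\sqrt\Delta\le\mathcal I_G\le CT\sqrt\Delta$. Also $0\preceq Q\preceq\frac14(K+\frac12I)^{-1}$, so $\sum_tQ_{tt}^2\le CT\Delta$.

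*Lower bound on $\mathcal I$.* The signs of the observations are independent of $(X,z)$, so we may use the data $z=X+\epsilon$ of Appendix B.3. Consider the statistic $(z-\mu\mathbf 1)^\top Q(z-\mu\mathbf 1)$, with $Q$ held fixed. The derivative of its mean is $\operatorname{tr}(Q\Sigma)=2\mathcal I_G$, and its variance is at most $C\mathcal I_G+C\sum_tQ_{tt}^2$. The Cramér–Rao inequality gives $\mathcal I\ge cT\sqrt\Delta$.

*Upper bound on $\mathcal I$.* The density $p(z)$ satisfies $\partial p=\frac12\operatorname{tr}(\Sigma\nabla^2p)$. As in Blachman's (1965) argument, we split a shift $a$ of $z$ between the two summands. Shift $X$ by $\Sigma\bar\Sigma^{-1}a$ and $\epsilon$ by $2\bar\Sigma^{-1}a$. Differentiating the convolution twice, and using $U_t''(X_t)=\psi_t+\frac12$, gives
$$\frac{\nabla^2p}{p}=\bar\Sigma^{-1}\,\mathbb E\big[\omega\omega^\top-\bar\Sigma-4\operatorname{diag}(\psi)\mid z\big]\,\bar\Sigma^{-1},\qquad\omega=X-\mu\mathbf 1+2\psi.$$
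The score is therefore the conditional mean of
$$\tfrac12\Big(\omega^\top Q\omega-\operatorname{tr}(Q\bar\Sigma)-4\sum_tQ_{tt}\psi_t\Big).$$
The vector $\omega$ has covariance $\bar\Sigma$, and its higher cumulant tensors are diagonal. The variance of the last display is thus at most $\frac12\operatorname{tr}((Q\bar\Sigma)^2)+C\sum_tQ_{tt}^2$. Consequently
$$\mathcal I\le\mathcal I_G+CT\Delta.\tag{B.4}$$

(i) For every field, $\mathbb E\operatorname{Var}(F_V\mid Y)=\mathbb EF_V^2-\mathcal I$. The centered score is $F_0=\frac12(|X-\mu\mathbf 1|_K^2-T)$, with second moment $T/2$. The non-centered score is $\frac12\psi\cdot(X-\mu\mathbf 1)$, with second moment $Tv/8$. The claim follows from (B.4).

(ii) By (1),
$$F_V=F_0+\big(\operatorname{div}V-V\cdot K(X-\mu\mathbf 1)\big)+V\cdot\psi.$$
Let $\eta_i$ be the standardized principal components of $X$. Define
$$f(X)=\frac12\sum_i\frac{\lambda_i}{\lambda_i+2}(\eta_i^2-1),\qquad H=f+2\psi\cdot\nabla f,\qquad\mathcal J=\frac12\sum_i\frac{\lambda_i}{\lambda_i+2}.$$
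We compute $\mathbb E[F_VH]$, using that $V$ is a function of $X$ alone and that $\psi$ is centered and independent of $X$. By Gaussian integration by parts, the middle term of $F_V$ contributes $-\mathbb E[V\cdot\nabla f]$. The last term contributes $\mathbb E[V\cdot\nabla f]$. These cancel, so
$$\mathbb E[F_VH]=\mathbb E[F_0f]=\mathcal J.$$
Also
$$\mathbb EH^2=\mathbb Ef^2+2\mathbb E|\nabla f|^2=\sum_i\Big(\frac{\lambda_i}{\lambda_i+2}\Big)^2\Big(\frac12+\frac1{\lambda_i}\Big)=\mathcal J.$$
Cauchy–Schwarz gives $\mathbb EF_V^2\ge\mathcal J$. By (B.4) and the eigenvalue count,
$$\mathbb E\operatorname{Var}(F_V\mid Y)\ge\frac12\sum_i\frac{\lambda_i}{(\lambda_i+2)(\lambda_i+1)^2}-CT\Delta\ge cT\sqrt\Delta.$$

(iii) Here $\dot K=-K$, $\dot h=-\mu K\mathbf 1$ and $m=\xi$. Since $K\preceq P$, Theorem 1 gives
$$\operatorname{Var}(F\mid Y)\le C\kappa\big(|\xi-\mu\mathbf 1|_K^2+p\big)\quad\text{on }\mathcal G.$$
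By Lemmas B.1 and B.4, the expectation of this bound over $\mathcal G$ is at most $Cg(T\sqrt\Delta+gT)\le CT\Delta\log T$. ∎
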